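# A SHORT PROOF OF CLAUS'S THEOREM ON THREE REGULAR FLOW PATHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Claus's arc flow formulation of the travelling salesman problem sends single arcs, pairs of arcs and triples of arcs from the source as commodities. His main theorem concerns a feasible solution that is a convex combination of at most three regular flow paths, each carrying the commodities of its own arcs and no others. It says that such a solution is a convex combination of three Hamiltonian paths. We prove this in a few lines, without induction and without the triples. We also show that it fails if two arbitrary assignments take the place of the regular flow paths.

## 1. INTRODUCTION

Subtours can be excluded from the travelling salesman problem by sending a commodity to each node (Wong[10], Claus[2]). In (Claus[3]) the commodities are sets of arcs. The main result there, Theorem 9, states that a feasible convex combination of at most three regular flow paths (RFP's) is a convex combination of three Hamiltonian paths. Theorem 5 there is the case of two. The argument of [3], the only earlier one we know, extends an RFP one arc at a time and needs a third level of commodities to do so.

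We prove both theorems by looking at an arc on which flow enters a subtour. One level of commodities suffices for two RFP's and two levels suffice for three. The RFP's themselves turn out to be the Hamiltonian paths. The whole proof of the main result consists of Theorems 1 and 3 below, and it cites no other result.

The introduction of [3] announces the same conclusion for any feasible convex combination of two assignments. That wider statement is false, and Section 5 gives a counterexample for any number of levels.

## 2. THE PROBLEM AND FORMULATION

We seek a Hamiltonian path from $s$ to $t$ in a directed graph without loops, in which no arc enters $s$ or leaves $t$. The arc variables $X_e\ge 0$ satisfy the *degree constraints*: one unit leaves each node other than $t$, and one unit enters each node other than $s$. An integral solution is an *assignment*. It consists of a path from $s$ to $t$ and disjoint circuits covering the other nodes, so an assignment with no circuit is a Hamiltonian path.

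A *commodity of level* $r$ is a set $F$ of $r$ arcs. It has a flow $A^F_g$ on each arc $g$ and a quantity $a(F)$, where

$$a(\{e\})=X_e,\qquad a(\{e,f\})=A^e_f,$$

and so on. We put $A^\emptyset=X$. The constraints on $F$ are as follows.

**C.1 Continuity:** $A^F$ satisfies the degree constraints with $a(F)$ in place of one unit.

**C.2 Flow from $s$ to $k$:** for each arc $(k,p)\in F$ with $k\neq s$, there is a flow of value $a(F)$ from $s$ to $k$ that is at most $A^F_g$ on each arc $g$.

**C.3 Capacity:** $0\le A^F_g\le A^{F\setminus\{e\}}_g$ for each $e\in F$.

**C.4 Symmetry:** $A^F_g=a(F\cup\{g\})$, a number depending only on the set $F\cup\{g\}$.

The formulation of [3] has levels 1, 2 and 3. It also names a slack flow from $p$ to $t$. This is what remains of $A^F$ after removing the arc $(k,p)$ and the flow in C.2, taken without circuits.

The commodity superscripts are missing from our copy of [3], so we have restated its constraints with the help of their names and the accompanying text. In particular, "flow from $s$ to $k$" means an actual flow at every level, in agreement with Section 7 of [3]. Theorem 4 shows that the main theorem would be false if this were required only at level 1.

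A *regular flow path* is a path, possibly accompanied by circuits, all node-disjoint, along which the commodities of its own arcs travel together ([3], Fig 1 and Theorem 4). It carries no other commodities ([3], proof of Theorem 5). Thus a solution is a *convex combination of the RFP's* $P_1,\dots,P_m$ when $X$ is an average of their incidence vectors with positive weights and

> **(R)** for distinct arcs $e,f$, we have $A^e_f>0$ if and only if some $P_i$ contains both.

For instance, (R) holds if $A^e_f$ is the total weight of the $P_i$ containing $e$ and $f$. We do not need these exact values, and we assume no decomposition of the higher levels. Repetitions among the $P_i$ are allowed, so "three" includes "at most three".

Every $P_i$ is an assignment. Indeed, each in-degree and out-degree of each $P_i$ is at most 1, and wherever the degree constraints apply their average is exactly 1. It therefore remains only to exclude circuits.

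## 3. TWO ARC THEOREMS AND PROOFS

An arc *enters* a circuit $C$ if its head is on $C$ and its tail is not. No RFP has two arcs with the same head, so an RFP containing $C$ contains no arc entering $C$. Two arcs *share* an RFP if both lie in it.

**Theorem 1:** In a convex combination of RFP's, let $C$ be a circuit of one of them. Let $F$ be a set of one or two arcs of $C$ satisfying C.2 and C.3. Then there is an arc $g$ entering $C$ such that each arc of $F$ shares some RFP with $g$.

**Proof:** The arcs of $F$ lie in a common RFP, so $a(F)>0$. By C.2 a positive flow goes from $s$, which is not on $C$, to a node of $C$. Hence $A^F_g>0$ for some arc $g$ entering $C$. By C.3, $A^e_g>0$ for each $e\in F$, and (R) applies. ∎

**Theorem 2** (Theorem 5 of [3])**:** If a convex combination of two RFP's satisfies the degree constraints, and C.2 and C.3 at level 1, then both RFP's are Hamiltonian paths.

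**Proof:** Suppose that $P_1$, say, has a circuit $C$. Choose an arc $e$ of $C$, outside $P_2$ if possible. Every RFP containing $e$ then contains $C$, and so contains no arc entering $C$. This contradicts Theorem 1 for $F=\{e\}$. ∎

## 4. THREE ARC THEOREM AND PROOF

**Theorem 3** (Theorem 9 of [3])**:** If a convex combination of three RFP's satisfies the degree constraints, and C.2 and C.3 at levels 1 and 2, then all three RFP's are Hamiltonian paths. In particular, $X$ is a convex combination of three Hamiltonian paths.

**Proof:** Suppose that $P_1$, say, has a circuit $C$. Choose arcs $e,f$ of $C$, possibly equal, with $e$ outside $P_2$ if possible and $f$ outside $P_3$ if possible. Every RFP containing both then contains $C$.

Theorem 1 for $F=\{e,f\}$ gives an arc $g$ entering $C$ that shares an RFP with $e$ and an RFP with $f$. Neither of these RFP's contains $C$, since they contain $g$. So neither is $P_1$, and they differ from each other. Thus $g$ lies in both $P_2$ and $P_3$.

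The arc $h$ of $C$ with the same head as $g$ therefore lies in $P_1$ only (Fig 1). Theorem 1 for $F=\{h\}$ now gives an arc of $P_1$ entering $C$, which is impossible. ∎

```
             g, in P2 and P3
   ( ) ------------------------> ( ) ---- rest of C ----> ( )
 not on C                         ^                        |
                                  +------------------------+
                                        h, in P1 only

                            Fig 1
```

## 5. APPLICATIONS

We apply the formulation to two examples, which show why the hypotheses are read as in Section 2. The proofs above do not depend on them.

In both examples $P$ is a random assignment, and

$$a(F)=\Pr(F\subseteq P),\qquad A^F_g=\Pr(F\cup\{g\}\subseteq P).$$

When $a(F)>0$, the vector $A^F/a(F)$ is the mean incidence vector of $P$ given $F\subseteq P$. When $a(F)=0$ we have $A^F=0$. So the degree constraints hold, and C.1, C.3 and C.4 hold at every level. Only C.2 needs checking.

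### I. A seven node problem

At levels 2 and 3, the equations displayed in [3] for the flow from $s$ to $k$ fix the amounts leaving $s$ and entering $k$. Taken alone, they already follow from C.1. They cannot replace C.2.

**Theorem 4:** There is a convex combination of three RFP's that satisfies the degree constraints, C.1, C.3 and C.4 at all levels, and C.2 at level 1, but whose $X$ is not a convex combination of Hamiltonian paths.

**Proof:** Let $P$ be each of the following with probability $1/3$. Then (R) holds.

$$
\begin{aligned}
P_1&:\ s\to5\to t\quad\text{and}\quad 1\to2\to3\to4\to1,\\
P_2&:\ s\to1\to2\to5\to3\to4\to t,\\
P_3&:\ s\to2\to3\to5\to4\to1\to t.
\end{aligned}
$$

To check C.2 for an arc $e$ outside the circuit, send $1/3$ from $s$ to the tail of $e$ along each $P_i$ containing $e$. An arc $e$ of the circuit has quantity $2/3$. Send $1/3$ along each of the two arc-disjoint paths below, which lie in the union of the RFP's containing $e$.

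| $e$ | RFP's containing $e$ | first path | second path |
|---|---|---|---|
| $(1,2)$ | $P_1,P_2$ | $s,1$ | $s,5,3,4,1$ |
| $(3,4)$ | $P_1,P_2$ | $s,1,2,3$ | $s,5,3$ |
| $(2,3)$ | $P_1,P_3$ | $s,2$ | $s,5,4,1,2$ |
| $(4,1)$ | $P_1,P_3$ | $s,2,3,4$ | $s,5,4$ |

Since $X_{s5}>0$, a decomposition into Hamiltonian paths would include one that starts with $(s,5)$ and stays in the support of $X$. It would have to continue $3,4,1,2$ or $4,1,2,3$. But neither $2$ nor $3$ has an arc to $t$. ∎

### II. A ring with three lanes

**Theorem 5:** For every $r\ge1$ there is a graph on $3r+7$ nodes with no Hamiltonian path from $s$ to $t$, and a solution of all the constraints of levels $1,\dots,r$ on it, whose $X$ is the average of two assignments. Moreover, $A^e_f>0$ whenever $e$ and $f$ lie in the same one of these assignments.

**Proof:** Put $N=r+2$. Take nodes $(j,x)$, with layer $j\in\{0,\dots,N-1\}$ and lane $x\in\mathbb Z_3$. *Stage* $j$ consists of the six arcs

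$$
\begin{aligned}
(j,x)&\to(j+1,\ x+b) &&\text{if } j<N-1,\\
(j,x)&\to(0,\ -x+b) &&\text{if } j=N-1,
\end{aligned}
$$

where $x\in\mathbb Z_3$ and $b\in\{0,1\}$. Call this graph the ring. The required graph is obtained by splitting $(0,0)$ into $s$, which keeps the outgoing arcs, and $t$, which keeps the incoming arcs.

With directions ignored, each stage is a cycle of length six. Its only perfect matchings are those given by $b=0$ and by $b=1$. So an assignment amounts to a choice of one bit per stage. For any such choice, one turn round the ring sends lane $x$ to lane $c-x$, for a constant $c$. This map fixes one lane and exchanges the other two. The chosen arcs thus form two circuits of the ring, one of which survives the splitting. Hence there is no Hamiltonian path.

Let $P$ be given by independent fair bits. Then $X_e=1/2$ on every arc, so $X$ is the average of the assignment with all bits 0 and the assignment with all bits 1. Two arcs of one assignment have $A^e_f\ge1/4$.

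To check C.2, let $|F|\le r$ and $a(F)>0$. Choose two stages containing no arc of $F$, and call them free. Conditioning on the bits of all other stages writes $A^F/a(F)$ as an average of vectors $Y$. Each $Y$ equals $1/2$ on the free stages, $1$ on one perfect matching of every other stage, and $0$ elsewhere.

Let $U$ be a nonempty proper set of nodes of the ring. We claim that $Y$ sends at least one unit into $U$. Since $Y$ is balanced at each node of the ring, it sends equal amounts into and out of $U$. The claim is therefore clear if an arc of value 1 crosses the cut in either direction.

Otherwise contract all arcs of value 1. Six nodes remain, and each free stage becomes an undirected cycle through all six. Each of these two cycles crosses the cut at least twice. The total crossing value is at least $4\cdot\frac12=2$, and half of it enters $U$. This proves the claim.

By averaging, $A^F$ sends at least $a(F)$ into every such $U$. The largest value of a flow between two nodes equals the smallest capacity of a cut separating them (Ford, Fulkerson[4]). So there is a flow of value $a(F)$, bounded by $A^F$, from $(0,0)$ to any other node $k$. After its circuits are removed it never enters $(0,0)$, and it is the flow from $s$ to $k$ required by C.2. ∎

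With $r=3$ this is a counterexample on 16 nodes to the announcement in the introduction of [3]. It also shows that the "only if" half of (R) cannot be dropped from Theorems 2 and 3.

## 6. CONCLUSIONS

The theorem on three regular flow paths depends only on which flows are positive. Any subtour is ruled out by two commodities, one with at most two arcs and one with a single arc. The hypothesis must restrict the commodities as well as $X$, since no fixed number of levels is enough for arbitrary averages of two assignments. We have not determined the largest number of RFP's for which a given number of levels suffices.

## 7. ACKNOWLEDGEMENTS

The idea that a commodity confined to its own RFP cannot reach a circuit is Claus's. Theorem 2 is the last step of his argument, completed to allow for arcs common to both RFP's. The step added here is the passage from $g$ to $h$ in Theorem 3.

The levels resemble the hierarchy of Sherali and Adams[8], where conditioning on a few variables and reading variables as probabilities are standard devices. Cheriyan, Gao, Georgiou and Singla[1] have already shown that this hierarchy can need linearly many levels for the directed tour and path problems. The parity obstruction behind Theorem 5 goes back to Rankin[7]; see also Swan[9] and, for digraphs with all in-degrees and out-degrees two, Ramanath[5],[6].
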